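# A Short Proof of the G²uardFL Convergence Bound through the Norm Cap

Claude

*Autonomous unpublished manuscript*

**Abstract.** G²uardFL, proposed by Yu et al., defends Federated Learning (FL) against backdoors by filtering clients and then moving the global model away from the aggregate of the flagged ones. Its convergence theorem bounds the mean squared gradient norm. We give a short proof of this bound, with the original parameter range and constants at least as good, for the recursion that the original proof analyzes. The argument uses one geometric inequality and one estimate of local drift, and it never examines the flagged clients. That recursion sums the client updates, whereas the algorithm as specified clips and averages them. We show that the bound is false for the specified algorithm, even if its constants are enlarged. For that algorithm we prove a bound on the mean gradient norm instead.

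## 1. Introduction

In each round of G²uardFL [1], the server samples $K$ clients, and each performs $E$ steps of stochastic gradient descent (SGD). A clustering procedure selects an accepted set $\mathcal C^+$ and a flagged set $\mathcal C^-$. After $R$ rounds, with $T=ER$, Theorem 1 of [1] asserts that

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(G^{r-1})\|^2\le
\frac{20L\Delta_0}{T^{1/2}K^{3/2}}+\frac{21K+11}{4K}\mathcal D^++\frac{K+1}{4K}\mathcal D^-+\frac{\zeta^2}{4}.
\tag{1}
$$

Here $G^r$ is the global model, $L$ is the smoothness constant, $\Delta_0$ is the initial optimality gap, and $\zeta^2$ bounds the gradient noise. The quantities $\mathcal D^\pm=\sum_{i\in\mathcal C^\pm}D_i^2$ measure data heterogeneity.

**Deficiencies of the Existing Analysis.** The only earlier argument for (1) that we know is the one in [1]. It uses four lemmas and twelve auxiliary quantities, and it follows both sets of clients through every estimate. It also has three gaps.

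1. Its Lemma 1 replaces clipped weighted averages by plain sums. From that point on, it concerns a different recursion from the algorithm.
2. Its Lemma 2 treats $\mathcal C^+$ as a nonrandom set with exactly $K$ members.
3. Its last step needs a descent coefficient of at least $2/5$, but the displayed lower bound equals about $0.15$.

**Our Key Idea.** Before using the flagged update, the server caps its norm at that of the accepted update. We keep this cap throughout the proof. If $g$ is the gradient, $u$ the accepted direction and $u'$ the capped flagged direction, then

$$
\|u'\|\le\|u\|\quad\Longrightarrow\quad
\langle g,u-u'\rangle\ge\langle g,u\rangle-\tfrac12\|g\|^2-\tfrac12\|u\|^2=-\tfrac12\|u-g\|^2 .
\tag{2}
$$

The cost of moving away from the flagged model is therefore controlled by the error of the accepted clients alone. The problem reduces to an inexact gradient step.

**Our Contributions.**

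- We prove (1) for the summed recursion under weaker conditions than the original proof uses (Theorem 1 and Table 1). The whole proof is Appendix A.
- We show that (1) is false for the algorithm as specified, so that reading of the theorem cannot be proved. We also show that neither of our two conditions on $\mathcal C^+$ can be dropped (Proposition 1).
- We prove a replacement bound for the algorithm as specified, allowing arbitrary data-dependent clustering (Theorem 2).

*Table 1: The two analyses of the summed recursion.*

| | Yu et al. [1] | Theorem 1 |
|---|---|---|
| Lemmas | 4 | 2 |
| Flagged clients | run SGD under the assumptions | send arbitrary updates |
| Accepted set | nonrandom, size $K$ | chosen anew before each round's mini-batches, size at least $K/2$ |
| Coefficient of $\mathcal D^+$ | $(21K+11)/(4K)$ | $8/K$ |
| Coefficient of $\mathcal D^-$ | $(K+1)/(4K)$ | $0$ |

## 2. Background

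### 2.1. Federated Learning

Client $i$ has a loss $F_i$, and the global loss $F$ is a weighted average of client losses. In round $r$, the server sends $G=G^{r-1}$ to a set $\mathcal S_r$ of $K$ clients. With learning rate $\lambda$, each client starts from $W_i^0=G$ and computes

$$
u_i^e=\nabla F_i(W_i^{e-1};\xi_i^e),\qquad W_i^e=W_i^{e-1}-\lambda u_i^e,\qquad e=1,\dots,E,
$$

where $\xi_i^e$ is a mini-batch. Its update is

$$
\Delta W_i=-\eta u_i,\qquad\text{where } \eta=\lambda E\text{ and } u_i=\frac1E\sum_{e=1}^E u_i^e .
$$

We omit the round index when it is clear.

### 2.2. Aggregation in G²uardFL

The server selects $\mathcal C_r^\pm\subseteq\mathcal S_r$, with $\mathcal C_r^+$ nonempty, and forms two models $G^\pm$. Two rules for doing so appear in [1].

**Averaged Rule.** The algorithm in [1, Section 5] uses

$$
G^\pm=G+\sum_{i\in\mathcal C_r^\pm}p_i^\pm\nu_i\,\Delta W_i,\qquad
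\nu_i=\min\Big(1,\frac{n^r}{\|\Delta W_i\|}\Big).
$$

Here $p^\pm$ are probability vectors. The threshold $n^r$ is the mean, over rounds $1,\dots,r$, of the median update norm of the sampled clients. Clipping leaves a zero vector unchanged.

**Summed Rule.** The proof in [1, Appendix A] uses

$$
G^\pm=G+\sum_{i\in\mathcal C_r^\pm}\Delta W_i .
$$

**Poison Eliminating.** Under either rule, the round ends with

$$
\overline G^-=G+(G^--G)\min\Big(1,\frac{\|G^+-G\|}{\|G^--G\|}\Big),\qquad
G^r=G^++\rho_r\big(G^+-\overline G^-\big).
\tag{3}
$$

The coefficient $\rho_r\ge0$ is called $r_3$ in [1]. It may depend on the current updates, and it is zero if $\mathcal C_r^-$ is empty. The summed rule followed by (3) is exactly the recursion displayed in Lemma 1 of [1].

## 3. Convergence Analysis

We state the assumptions of [1] in the form in which its proof uses them. In particular, smoothness means that the gradient is Lipschitz. Let $\mathcal F_r$ be the information available just before the mini-batches of round $r$ are drawn. It includes $G^{r-1}$ and $\mathcal S_r$.

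**Assumption 1.** Every $\nabla F_i$, and hence $\nabla F$, is $L$-Lipschitz, and $F\ge F^\star>-\infty$.

**Assumption 2.** Given $\mathcal F_r$ and the client's earlier steps, the noise $z_i^e=u_i^e-\nabla F_i(W_i^{e-1})$ has mean zero and mean squared norm at most $\zeta^2$.

**Assumption 3.** For every $i$ and $W$, we have $\|\nabla F_i(W)-\nabla F(W)\|\le D_i$.

The parameters are those of [1]:

$$
\lambda=\frac{K^{1/2}}{8LT^{1/2}},\qquad E\le\frac{T^{1/4}}{K^{3/4}},\qquad
T\ge\max\Big\{16K^3,\frac{16}K,\frac{16}{L^2}\Big\},\qquad \rho_r\le\frac1{32}.
\tag{4}
$$

The last condition follows from the choice of the hyper-parameter $\gamma$ in [1, Appendix A], which gives $\rho_r\le\lambda/\sqrt K\le1/32$. From the others we need only

$$
K\eta L\le\frac{K^{3/4}}{8T^{1/4}}\le\frac1{16},\qquad \eta R=\frac{\sqrt{KT}}{8L}.
\tag{5}
$$

Put $\Delta_0=\mathbb EF(G^0)-F^\star$, which we may assume finite. To let the sets vary between rounds, define

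$$
\mathcal D^\pm=\frac1R\sum_{r=1}^R\mathbb E\sum_{i\in\mathcal C_r^\pm}D_i^2 .
$$

For fixed sets, these are the sums in (1).

**Theorem 1.** *Suppose that Assumptions 1–3 and (4) hold and that the summed rule is used. Suppose that in every round (i) $\mathcal C_r^+$ is $\mathcal F_r$-measurable and (ii) $|\mathcal C_r^+|\ge K/2$. Then*

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(G^{r-1})\|^2\le
\frac{20L\Delta_0}{T^{1/2}K^{3/2}}+\frac8K\,\mathcal D^++\frac{\zeta^2}4 .
$$

*This remains true if the clients outside $\mathcal C_r^+$ send arbitrary updates. Since $32\le21K+11$, it implies (1).*

Appendix A contains the proof. The nonrandom set of size $K$ used in [1] satisfies both (i) and (ii). The next result, proved in Appendix B, shows why the restrictions are there.

**Proposition 1.** *There are instances satisfying Assumptions 1–3 and (4), with every $D_i=0$, that show the following.*

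- *(a) Under the averaged rule, (1) fails for every $K\ge3$ and $T\ge16K^3$, whichever sets and weights the server selects.*
- *(b) Under the averaged rule, for each fixed $K$ and with $\zeta=0$, the left side of (1) is not bounded by any constant times $L\Delta_0/\sqrt T$.*
- *(c) Under the summed rule, (1) can fail for a fixed accepted set of any size below $2K/5$.*
- *(d) Under the summed rule, (1) can fail if (ii) holds but (i) does not.*

For the averaged rule, we recover the usual rate in $T$ by measuring the mean gradient norm. The proof is in Appendix C.

**Theorem 2.** *Suppose that Assumptions 1–3 and (4) hold, that all sampled clients run local SGD, and that the averaged rule is used. The sets $\mathcal C_r^\pm$ and the weights $p^\pm$ may depend arbitrarily on current and past updates. Then*

$$
\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(G^{r-1})\|\le
\frac{9\sqrt{L\Delta_0}}{(KT)^{1/4}}+7\Big(\max_iD_i+\sqrt K\,\zeta\Big).
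$$

## 4. Discussion

**Origin of the factor $K^{3/2}$.** A factor $K^{1/2}$ comes from the learning rate. The other factor $K$ comes from summing the updates, which lengthens the server's step. If exactly $k$ clients are accepted in each round, inequality (6) below gives (1) with its first term multiplied by $K/(2k)$. This requires (i) but not (ii).

**Scope of the two theorems.** The clustering in G²uardFL inspects the current updates. Condition (i) is therefore an idealization, which Theorem 1 shares with the original analysis. Theorem 2 covers the actual clustering, weighting and clipping. We do not claim that its dependence on $K$ is optimal.

## 5. Related Work

**Local SGD and Robust Aggregation.** The closest work is [1], from which the algorithm, the norm cap, the assumptions and the target inequality are taken. Its choice of $\lambda$ and $E$ follows Wang et al. [2], whose bound for averaged updates has a leading term of order $(KT)^{-1/2}$. Bounding client drift by a small multiple of itself is standard [1, 3], and Lemma 2 is a root-mean-square form of that device. Allouah et al. [4] analyze robust averaging with client sampling and local steps. Their theorem assumes a robustness property of the aggregator and has larger constants than (1) permits.

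**Inexact and Clipped Gradient Methods.** Summing a one-step descent inequality is the usual approach to nonconvex SGD [5]. Ajalloeian and Stich [6] develop it for biased gradients, and they also use the Huber loss as a counterexample. Measuring the mean gradient norm under clipping, and separating large gradients from small ones, follows analyses such as that of Koloskova et al. [7]. What we add is the use of (2) to remove the flagged clients and the treatment of the running threshold $n^r$. Our proofs invoke no result from these papers.

## 6. Conclusion

The norm cap turns a round of G²uardFL into an inexact gradient step whose analysis involves only the accepted clients. This gives a short proof of the published bound for the summed recursion. With averaging and clipping the published bound fails, but the same descent lemma controls the mean gradient norm.

## Appendix A. Proof of Theorem 1

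Fix a round $r$ and write $g=\nabla F(G)$ and $a=\|g\|$. Let $\mathbb E_r$ denote expectation given $\mathcal F_r$, and let $\|X\|_*=(\mathbb E_r\|X\|^2)^{1/2}$.

### A.1. Proof of Convergence Rate

We use two lemmas, proved in the next two subsections. The first is deterministic.

**Lemma 1.** *If $G^+=G-s(g+w)$ with $0<sL\le1/16$, then*

$$
F(G)-F(G^r)\ge s\big(0.96\,a^2+0.92\,\langle g,w\rangle-0.06\,\|w\|^2\big).
$$

**Lemma 2.** *Let $b_i=(a+\zeta+31D_i)/30$. A client running local SGD satisfies*

$$
\|\mathbb E_r(u_i-g)\|\le b_i,\qquad \|u_i-g\|_*\le b_i+\zeta .
$$

Let $k=|\mathcal C_r^+|$. Let $w$, $b$ and $D$ be the averages of $u_i-g$, $b_i$ and $D_i$ over $\mathcal C_r^+$. By (i) and Lemma 2, we have $\|\mathbb E_rw\|\le b$ and $\|w\|_*\le b+\zeta$. By (5), Lemma 1 applies with $s=k\eta$. Hence

$$
\begin{aligned}
\frac{F(G)-\mathbb E_rF(G^r)}{k\eta}
&\ge0.96\,a^2-ab-0.06\,(b+\zeta)^2\\
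&\ge0.835\,a^2-2.3\,b^2-0.075\,\zeta^2\\
&\ge0.8\,a^2-3.2\,D^2-0.1\,\zeta^2 .
\end{aligned}
\tag{6}
$$

The second line uses $ab\le a^2/8+2b^2$ and $(b+\zeta)^2\le5b^2+\frac54\zeta^2$. The third uses the Cauchy–Schwarz bound $b^2\le\frac{1+1+7}{900}\big(a^2+\zeta^2+\frac{961}7D^2\big)$.

Multiply (6) by $5k/(2K)$. Since $K/2\le k\le K$ and $kD^2\le\sum_{i\in\mathcal C_r^+}D_i^2$, we obtain

$$
a^2\le\frac{5\big(F(G)-\mathbb E_rF(G^r)\big)}{2K\eta}+\frac8K\sum_{i\in\mathcal C_r^+}D_i^2+\frac{\zeta^2}4 .
$$

Take expectations and average over $r$. The first term telescopes to at most $5\Delta_0/(2K\eta R)$, which equals $20L\Delta_0/(T^{1/2}K^{3/2})$ by (5). ∎

### A.2. Proof of Lemma 1

Put $u=g+w$. By (3), we have $\overline G^-=G-su'$ with $\|u'\|\le\|u\|$, and $G^r=G-sv$ with $v=u+\rho_r(u-u')$. Since $0\le\rho_r\le1/32$, inequality (2) and the triangle inequality give

$$
\langle g,v\rangle\ge\langle g,u\rangle-\tfrac1{64}\|w\|^2,\qquad \|v\|\le\tfrac{17}{16}\|u\| .
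$$

By smoothness and $sL\le1/16$,

$$
\frac{F(G)-F(G^r)}s\ge\langle g,v\rangle-\tfrac1{32}\|v\|^2\ge\langle g,u\rangle-0.02\,\|w\|^2-0.04\,\|u\|^2 .
$$

Expanding $u=g+w$ gives the claim. ∎

### A.3. Proof of Lemma 2

Since $u_i^e-z_i^e=\nabla F_i(W_i^{e-1})$, Assumptions 1 and 3 give

$$
\|u_i^e-g-z_i^e\|\le D_i+\lambda L\sum_{t<e}\|u_i^t\| .
\tag{7}
$$

Let $m=\max_e\|u_i^e\|_*$, which is finite by induction on $e$. Since $\lambda EL\le1/16$, Minkowski's inequality yields

$$
\|u_i^e-g-z_i^e\|_*\le D_i+\frac{e-1}{16E}\,m .
\tag{8}
$$

Thus $m\le a+\zeta+D_i+m/16$, so $m\le\frac{16}{15}(a+\zeta+D_i)$. Let $z_i=\frac1E\sum_ez_i^e$. Averaging (8) over $e$ gives

$$
\|u_i-g-z_i\|_*\le D_i+\frac m{32}\le b_i .
$$

Both claims follow, because $\mathbb E_rz_i=0$ and $\|z_i\|_*\le\zeta$. ∎

## Appendix B. Proof of Proposition 1

All examples are one-dimensional, with $L=E=1$, $R=T\ge16K^3$ and $F_i=F$ for every $i$.

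For (a), (c) and (d), let $F$ be the Huber loss, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Start at $G^0=1+c\lambda T$, with $c>0$ chosen below. The right side of (1) is then

$$
\frac{5c}{2K}+\frac{10}{T^{1/2}K^{3/2}}+\frac{\zeta^2}4 .
\tag{9}
$$

**Part (a).** Take $\zeta=0$ and $c=1$. All client updates coincide, so $G^r=G^+$ whatever the sets and weights are. Each round moves the model by $-\lambda$, and the left side of (1) equals $1$. For $K\ge3$, however, (9) is at most $\frac5{2K}+\frac5{2K^3}\le\frac{25}{27}$.

**Part (c).** Accept $k<2K/5$ clients, and take $\zeta=0$, $\rho_r=0$ and $c=k$. Each round moves the model by $-k\lambda$, so the left side is again $1$. As $T\to\infty$, (9) tends to $5k/(2K)<1$.

**Part (d).** Take $K=2$, $\rho_r=0$ and $c=1/2$. Let the noises be independent uniform signs, so that $\zeta=1$. Accept one client, namely one whose stochastic gradient is smallest.

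While $G\ge1$, the model moves by $-2\lambda$ with probability $1/4$ and otherwise stays in place. Fix $\varepsilon>0$. By the law of large numbers, the first $(1-\varepsilon)T$ iterates lie in $[1,\infty)$ with probability tending to one. The left side of (1) therefore has lower limit at least $1$, whereas (9) tends to $7/8$.

**Part (b).** Let $H=\lambda T=\sqrt{KT}/8$ and $A=\sqrt H$. Take $T$ large enough that $A\ge4$, and recall that $\lambda\le1/16$. Start at $G^0=0$ and let $F'=-f$, where

$$
f(x)=\begin{cases}1+(A-|x-H/2|)_+,&x\le13H,\\ (13H+1-x)_+,&x\ge13H.\end{cases}
$$

The function $f$ is $1$-Lipschitz, and $\Delta_0=14H+1/2$. Let $a_r=f(G^{r-1})$ and $\bar a_r=\frac1r\sum_{t\le r}a_t$. With $\zeta=0$, the averaged rule becomes

$$
G^r=G^{r-1}+\lambda\min(a_r,\bar a_r).
$$

We claim that each of the $T$ steps has length in $[\lambda,13\lambda]$. Suppose this holds before round $r$. Then $G^0,\dots,G^{r-1}\le13H$, so $a_1,\dots,a_r\ge1$, which gives the lower bound.

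At most $3A/\lambda$ of these points lie in the interval $|x-H/2|<A$. If none does, then $\bar a_r=1$. Otherwise $r\ge H/(4\lambda)$, because all steps before the first visit have length $\lambda$ and $H/2-A\ge H/4$. In either case,

$$
\bar a_r\le1+A\cdot\frac{3A}\lambda\cdot\frac{4\lambda}H=13,
$$

which proves the claim.

The iterates therefore cross the interval $|x-H/2|\le A/2$, and at least $A/(26\lambda)$ of them lie in it. There $f\ge A/2$, so the left side of (1) is at least

$$
\frac1T\cdot\frac A{26\lambda}\cdot\frac{A^2}4=\frac A{104}.
$$

This tends to infinity with $T$, while $L\Delta_0/\sqrt T\le2\sqrt K$. ∎

## Appendix C. Proof of Theorem 2

We argue along each sample path until the last step. Let $a_r=\|\nabla F(G^{r-1})\|$ and

$$
N_r=\max_{i\in\mathcal S_r}\Big(D_i+\frac1E\sum_e\|z_i^e\|\Big).
$$

Bounding a maximum of $K$ squares by their sum shows that $(\mathbb EN_r^2)^{1/2}\le N$, where $N=\max_iD_i+\sqrt K\zeta$.

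For a sampled client, put $q=\frac1E\sum_e\|u_i^e-g\|$. Inequality (7) gives $q\le N_r+(a_r+q)/16$. Hence

$$
\|u_i-g\|\le q\le\frac{a_r+16N_r}{15}.
\tag{10}
$$

Call round $r$ *active* if $a_r>4N_r$. Set $x_r=a_r$ in active rounds and $x_r=0$ otherwise, and let $X_r=x_1+\dots+x_r$.

**Descent.** Let $\theta_r=\sum_{i\in\mathcal C_r^+}p_i^+\nu_i\in[0,1]$. If $\theta_r=0$, then $G^r=G$. Otherwise $G^+=G-\eta\theta_r(g+w)$, where $w$ is a convex combination of the vectors $u_i-g$. Lemma 1 then applies with $s=\eta\theta_r$.

In an active round, (10) gives $\|w\|\le a_r/3$, so the bracket in Lemma 1 is at least $0.6\,a_r^2$. In any other round, $\|w\|\le4N_r/3$. Completing the square shows that the bracket is then at least $-0.3\|w\|^2\ge-0.6N_r^2$. Summing over the rounds gives

$$
\sum_r\theta_rx_r^2\le\frac{5\big(F(G^0)-F^\star\big)}{3\eta}+\sum_rN_r^2 .
\tag{11}
$$

**Clipping.** In an active round, (10) places every update norm in $[\frac23\eta x_r,\frac43\eta x_r]$. It follows that $n^r\ge2\eta X_r/(3R)$ in every round, and so

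$$
\theta_rx_r^2\ge\min\Big(x_r^2,\frac{x_rX_r}{2R}\Big).
$$

Partition the rounds into two groups according to which term attains the minimum. Let $P$ and $Q$ be the sums of $x_r$ over the first and second group.

The first group contributes at least $P^2/R$, by Cauchy–Schwarz. In the second group, $\sum x_rX_r$ includes every product $x_rx_t$ with $t\le r$ from that group, so it is at least $Q^2/2$. Therefore

$$
\sum_r\theta_rx_r^2\ge\frac{P^2}R+\frac{Q^2}{4R}\ge\frac{(P+Q)^2}{5R}=\frac{X_R^2}{5R}.
\tag{12}
$$

Combining (11), (12) and (5) and taking expectations gives

$$
\mathbb E\Big[\Big(\frac{X_R}R\Big)^2\Big]\le\frac{200L\Delta_0}{3\sqrt{KT}}+5N^2 .
$$

Finally, $a_r\le x_r+4N_r$. The theorem follows from Jensen's inequality, since $\sqrt{200/3}\le9$ and $4+\sqrt5\le7$. ∎
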